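\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}
\title{\bf Moments of Extreme Quantile Estimators: a Failure of Generalized Pareto Maximum Likelihood and a Log Probability Weighted Moment Remedy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small\noindent\textbf{Abstract:}
Estimators of extreme quantiles are usually ranked by the mean squared error of their limit law. We show that this quantity does not approximate the true mean squared error of the standard estimator, the generalized Pareto maximum likelihood fit with no upper bound on the shape. Take $n$ independent observations from \emph{any} continuous distribution, $k\ge2$ excesses and an exceedance probability $p$. Whichever local maximum of the likelihood is used, the moment of order $s$ is infinite as soon as $s\{(1-1/k)\ln(k/(np))-1\}\ge1$. In particular, there is no finite mean if $k\ge10$ and $p\le1/n$. The boundary is exact for non-negative data with a bounded density and enough moments. We then build an estimator from log probability weighted moments of the excesses. For non-negative data with a bounded density, under a second-order von Mises condition with $\gamma>-1/2$ and $\rho<0$ and the usual conditions on $k$ and $p$, it has the limit law of maximum likelihood, and all its moments converge.\par}

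\section{Introduction}

Let $X_1,\dots,X_n$ be independent and identically distributed (i.i.d.) copies of a random variable (r.v.) $X$ with a continuous distribution function (d.f.) $F$, and let $X_{1:n}\le\dots\le X_{n:n}$ be the order statistics (o.s.). Put $U(t):=F^{\leftarrow}(1-1/t)$. The target is the quantile $q_p=U(1/p)$, for small $p$. For $2\le k<n$ and $p<k/n$, we write
\[
Y_i:=X_{n-i+1:n}-X_{n-k:n},\quad 1\le i\le k,\qquad c:=\frac{k}{np},\qquad L:=\ln c>0 .
\]
Almost surely, $Y_1>\dots>Y_k>0$. The generalized Pareto (GP) model for these excesses is the law of $\sigma g_\gamma(E)$, where $E$ is standard exponential, $\sigma>0$, $\gamma\in\mathbb R$ is the extreme value index (EVI), and
\[
g_\gamma(x):=\int_0^xe^{\gamma y}\,dy .
\]
Any estimator of $(\gamma,\sigma)$ gives the quantile estimator
\begin{equation}\label{Q}
\hat Q:=X_{n-k:n}+\hat\sigma\,g_{\hat\gamma}(L)=X_{n-k:n}+\hat\sigma\,\frac{c^{\hat\gamma}-1}{\hat\gamma}.
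\end{equation}
The standard choice is maximum likelihood (ML), based on
\[
\ell(\gamma,\sigma):=-k\ln\sigma-\Big(1+\frac1\gamma\Big)\sum_{i=1}^k\ln\Big(1+\frac{\gamma Y_i}{\sigma}\Big),\qquad \sigma>\max(0,-\gamma Y_1),
\]
extended by continuity to $\gamma=0$. This function is unbounded for $\gamma<-1$, and it may have several local maxima or none (Grimshaw, 1993; del Castillo and Daoudi, 2009). We therefore adopt a wide definition.

\begin{definition}
A statistic $(\hat\gamma,\hat\sigma)$ is an ML estimator if
\begin{itemize}
\item[(i)] it is a local maximum of $\ell$ whenever $\ell$ has one, or
\item[(ii)] for a fixed $\gamma_0\in[-1,0]$, it maximizes $\ell$ over $\{\gamma\ge\gamma_0\}$ whenever that maximum is attained.
\end{itemize}
On other samples it is arbitrary. The associated estimator \eqref{Q} is denoted by $\hat Q^{ML}$, and $\mathcal M$ is the event that $(\hat\gamma,\hat\sigma)$ is a local maximum of $\ell$.
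\end{definition}

For $\gamma>-1/2$, a suitable solution of the likelihood equations is asymptotically normal (Smith, 1987; Drees \emph{et al.}, 2004). Yet Hosking and Wallis (1987) found by simulation that probability weighted moments (PWM) are more reliable unless the sample is large. Coles and Dixon (1999) traced this to the restriction $\gamma<1$ built into the PWM method; see also Belzile and Davison (2022) on the finite sample bias of ML. For Pareto-type tails, Caeiro and Prata Gomes (2014) removed that restriction by taking PWM of the logarithms. They compared their Pareto log PWM (PLPWM) estimator with the one of Weissman (1978) through the asymptotic mean squared error (AMSE), the second moment of the limit law, and left the finite sample behaviour open.

Two questions follow. Does the AMSE of an extreme quantile estimator approximate its mean squared error (MSE)? And can log PWM achieve the efficiency of ML with a finite risk, without an upper bound on $\gamma$? The non-asymptotic and large deviation bounds that we know of concern the EVI or the PWM themselves (Boucheron and Thomas, 2015; Ben-Hamou \emph{et al.}, 2023; G\"osgens \emph{et al.}, 2026).

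For ML the answer to the first question is negative. The number of finite moments of $\hat Q^{ML}$ is about $1/(L-1)$ at most, however large $k$ is and whatever the continuous d.f. $F$. Even for uniform data, the estimated quantile beyond the sample has infinite mean once $k\ge10$. An analogous fact is classical for limited information ML in econometrics (Mariano and Sawa, 1972), but we know of no such result for the GP fit. The answer to the second question is positive, under the smoothness conditions stated below.

Section 2 defines the new estimators. Section 3 treats the existence of moments for fixed $n$, and Section 4 the limit law and the convergence of moments. Section 5 evaluates the results in an insurance setting.

\section{Generalized Pareto Log Probability Weighted Moment Estimators}

The log PWM of a positive r.v. $Y$ with d.f. $G$ are $l_r:=E\{(\ln Y)(1-G(Y))^r\}$. We apply them to the excesses, and use the orders $0$, $r$ and $2r$. Let
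\[
h_r(t):=\int_t^1v^{r-1}dv=\frac{1-t^r}{r},\qquad 0<t<1 .
\]
For $r>-1/2$, the functions
\[
w_{1,r}:=(1+r)h_r,\qquad w_{2,r}:=\tfrac12(1+r)(1+2r)h_r^2
\]
are probability densities on $(0,1)$. Their d.f.'s $W_{1,r}$ and $W_{2,r}$ satisfy
\begin{equation}\label{Wdiff}
W_{2,r}(t)-W_{1,r}(t)=\tfrac12(1+r)\,t\,h_r^2(t),
\end{equation}
as differentiation shows. The moments $E\{(\ln Y)\,w_{j,r}(1-G(Y))\}$, $j=1,2$, are multiples of $l_0-l_r$ and of $l_0-2l_r+l_{2r}$ (or their limits, if $r=0$). In the GP model they equal $\ln\sigma+\mu_{j,r}(\gamma)$, where
\[
\mu_{j,r}(\gamma):=\int_0^1w_{j,r}(t)\ln g_\gamma(-\ln t)\,dt ,
\]
and their sample versions are
\[
\hat m_{j,r}:=\sum_{i=1}^k\Big\{W_{j,r}\Big(\frac ik\Big)-W_{j,r}\Big(\frac{i-1}k\Big)\Big\}\ln Y_i .
\]
We define $(\hat\gamma_r,\hat\sigma_r)$ by the equations $\hat m_{j,r}=\ln\hat\sigma_r+\mu_{j,r}(\hat\gamma_r)$, $j=1,2$. After subtracting them and using \eqref{Wdiff} to sum and integrate by parts, they read
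\begin{equation}\label{def}
\sum_{i=1}^{k-1}\frac ik\,h_r^2\Big(\frac ik\Big)\ln\frac{Y_i}{Y_{i+1}}=\int_0^1\frac{h_r^2(t)}{h_{\hat\gamma_r}(t)}\,dt,\qquad
\hat\sigma_r=\exp\{\hat m_{1,r}-\mu_{1,r}(\hat\gamma_r)\}.
\end{equation}
The integral increases continuously and strictly from $0$ to $\infty$ as $\hat\gamma_r$ runs through $\mathbb R$. So there is exactly one solution for every sample without ties.

\begin{definition}
The GP log PWM (GPLPWM) estimator $(\hat\gamma^{G},\hat\sigma^{G})$ is $(\hat\gamma_r,\hat\sigma_r)$ with $r=\hat\gamma_1$, provided that $\hat\gamma_1>-1/2$ and $|\hat\gamma_r-\hat\gamma_1|+|\ln(\hat\sigma_r/\hat\sigma_1)|\le1$. Otherwise it is the pilot $(\hat\gamma_1,\hat\sigma_1)$. The estimators \eqref{Q} associated with the GPLPWM estimator and with the pilot are denoted by $\hat Q^{G}$ and $\hat Q_1$.
\end{definition}

Both are location and scale equivariant, and neither imposes a bound on the EVI. The choice $r=\gamma$ is what the recipe of Chernoff \emph{et al.} (1967) for efficient linear functions of o.s. gives for the log excesses. Logarithms of differences of o.s. have been used before, for instance by McRobie (2013), and Segers (2005) already reached the asymptotic variance of the ML EVI-estimator with them. Our concern is the true risk of the quantile estimator.

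\section{Finite Sample Results}

The letter $K$ denotes positive constants that may change from line to line.

\subsection{The Maximum Likelihood Estimator}

The likelihood can be reduced to one variable in the usual way (Grimshaw, 1993). Put $\tau:=\gamma/\sigma>-1/Y_1$ and
\[
\xi(\tau):=\frac1k\sum_{i=1}^k\ln(1+\tau Y_i),\qquad
S(\tau):=\frac{\xi(\tau)}\tau=\frac1k\sum_{i=1}^k\int_0^{Y_i}\frac{dy}{1+\tau y}>0 .
\]
Then $\ell/k=-\ln\sigma-\xi(\tau)-S(\tau)/\sigma$. For fixed $\tau$, the only critical point is the global maximum $\sigma=S(\tau)$. Hence the local maxima of $\ell$ are the points $(\gamma,\sigma)=(\xi(\tau),S(\tau))$ for which $\tau$ is a local maximum of $\Pi:=-\ln S-\xi$. For $\tau\neq0$,
\begin{equation}\label{Phi}
\Pi'(\tau)=\frac{\Phi(\tau)}{\tau\xi(\tau)},\qquad
\Phi(\tau):=\frac{1+\xi(\tau)}k\sum_{i=1}^k\frac1{1+\tau Y_i}-1 .
\end{equation}
The next lemma shows that a single small excess can determine the fit.

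\begin{lemma}\label{lem}
For each $k\ge2$ there is $\varepsilon\in(0,1)$ with the following property. If
\begin{equation}\label{bad}
Y_{k-1}\ge(1-\varepsilon)Y_1\qquad\text{and}\qquad 0<Y_k\le\varepsilon Y_1,
\end{equation}
then the maximum of $\ell$ over $\{\gamma\ge-1\}$ is attained, and only at points with $\gamma>0$. Moreover, every local maximum of $\ell$ has $\gamma>2k$ and $\gamma/\sigma>1/Y_k$.
\end{lemma}

\begin{proof}
By scaling we may take $Y_1=1$. For $-1\le\gamma\le0$, the inequalities $\ln(1+x)\le x$ and $-\gamma/\sigma<1$ give
\[
\ell\le-k\ln\sigma-(1+\gamma)/\sigma\le-k\ln\sigma-1/\sigma+1\le k\ln k .
\]
For $\tau>0$ we have $\Pi=\ln\tau-\ln\xi-\xi$. Since
\begin{equation}\label{xilow}
\xi(\tau)\ge\ln\tau+\frac1k\sum_{i=1}^k\ln Y_i,
\end{equation}
$\Pi(\tau)\to-\infty$ as $\tau\to\infty$. At $\tau=1/Y_k\ge1/\varepsilon$ we have $\xi\le\ln2+(1-1/k)\ln\tau$, and so $\Pi\ge k^{-1}\ln\tau-\ln2-\ln\ln(2\tau)$. For small $\varepsilon$, the corresponding value $k(\Pi-1)$ of $\ell$ exceeds $k\ln k$. As $\Pi$ is continuous on $[0,\infty)$, the first assertion follows.

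To locate the local maxima, put $z:=\ln(1+\tau)$ and consider three ranges.

If $z<-k$, then $\xi\le z/k<-1$, and $\Phi<0$.

If $z>2k^2$, then $\xi\ge z/k>2k$. If in addition $\tau\le1/Y_k$, the last term of the sum in \eqref{Phi} is at least $1/2$, and $\Phi>0$.

Finally, let $-k\le z\le2k^2$. At $(Y_1,\dots,Y_k)=(1,\dots,1,0)$,
\[
\Pi=\ln\int_0^1e^{zv}dv-\frac{k-1}kz-\ln\frac{k-1}k .
\]
The second derivative in $z$ is the variance of an exponentially tilted uniform law, so it is positive. Now $\partial^2\Pi/\partial z^2$ is jointly continuous in $z\in\mathbb R$ and $(Y_2,\dots,Y_k)\in[0,1]^{k-1}$. For small $\varepsilon$ it is therefore positive on $[-k,2k^2]$ under \eqref{bad}, and this range contains no local maximum.

The only remaining possibility is $z>2k^2$ and $\tau>1/Y_k$.
\end{proof}

\begin{theorem}\label{ML}
Let $n>k\ge2$, take any ML estimator, and put
\[
\theta:=\Big(1-\frac1k\Big)\ln\frac k{np}-1 .
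\]
\begin{itemize}
\item[(a)] If $F$ is continuous and $\theta>0$, there is $K>0$ such that $P(\hat Q^{ML}>x,\ \mathcal M)\ge Kx^{-1/\theta}$ for all large $x$. Consequently,
\[
E\big[(\hat Q^{ML})_+^s;\,\mathcal M\big]=\infty\qquad\text{whenever}\quad s\theta\ge1 .
\]
\item[(b)] Let $s>0$ and $s\theta<1$. If $X\ge0$ has a bounded density and $EX^\alpha<\infty$ for $\alpha=\max\{s,(s+1)/(k-1)\}$, then $E[(\hat Q^{ML})^s;\,\mathcal M]<\infty$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Note that $L>1$. Under \eqref{bad}, Lemma \ref{lem} shows that an ML estimator of either type is a local maximum, with $\xi>2k$ and $\tau>1/Y_k$. By \eqref{xilow},
\begin{equation}\label{blow}
\hat Q^{ML}-X_{n-k:n}=\frac{e^{L\xi}-1}\tau\ge\frac12\,\tau^{L-1}\prod_{i=1}^kY_i^{L/k}\ge\frac12\,Y_{k-1}^{1+\theta}\,Y_k^{-\theta}.
\end{equation}
The support of $F$ is infinite, so it contains points $a<b$ with $F(a)>0$. Let $I:=[a-\delta,a+\delta]$ and $J:=[b-\delta,b+\delta]$, where $\delta>0$ is so small that
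\[
F(a-\delta)>0,\qquad b-a-2\delta\ge(1-\varepsilon)(b-a+2\delta),\qquad 2\delta\le\varepsilon(b-a-2\delta).
\]
Divide $I$ into $m$ cells of equal length. Consider the event that $X_1,\dots,X_{k-1}$ lie in $J$, that $X_k$ and $X_{k+1}$ lie in the same cell, and that all other observations lie below $a-\delta$. By the Cauchy--Schwarz inequality, the squared cell probabilities add up to at least $P(X\in I)^2/m$. So the event has probability at least $K_1/m$, with $K_1>0$ free of $m$.

On this event \eqref{bad} holds almost surely, $Y_k\le2\delta/m$ and $Y_{k-1}\ge b-a-2\delta$. By \eqref{blow}, $\hat Q^{ML}\ge a-\delta+K_2m^\theta$, with $K_2>0$ free of $m$. Taking $m$ of order $x^{1/\theta}$ gives the tail bound, and integrating it gives the statement on moments.

(b) Since \eqref{Q} increases with $L$, we may assume that $0<\theta<1/s$. At a local maximum, \eqref{Phi} gives $\xi>-1$.

Suppose first that $\tau\le1/Y_1$. Then $\xi\le\ln2$. Also $S(\tau)\le2Y_1$: this follows from the integral form of $S$ if $\tau Y_1\ge-1/2$, and from $|\xi|<1$ otherwise. Hence $\hat Q^{ML}-X_{n-k:n}\le2g_1(L)Y_1$.

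Suppose next that $\tau>1/Y_1$, and put $R:=Y_1/Y_k$. The equation $\Phi=0$ implies $1+\xi\ge1+\tau Y_k$. Thus $v:=\tau Y_k$ satisfies $v\le\ln(1+vR)$. Fix $\delta>0$. Since $\ln(1+y)\le Ky^{\delta/(1+\delta)}$, we get $\tau\le\tau^*:=KR^\delta/Y_k$, with $K\ge1$. Now
\[
\hat Q^{ML}-X_{n-k:n}\le\tau^{-1}\prod_{i=1}^k(1+\tau Y_i)^{L/k},
\]
and the logarithm of the right side is convex in $\ln\tau$. Its maximum over $[1/Y_1,\tau^*]$ is at an endpoint, which gives
\[
\hat Q^{ML}-X_{n-k:n}\le2^LY_1+KR^{\delta L}\,Y_k^{-\theta}\prod_{i<k}Y_i^{L/k}.
\]
We have $sL/k=s(1+\theta)/(k-1)<\alpha$. Choose $\delta$ such that $\beta:=s(\theta+\delta L)<1$ and $s(L/k+\delta L)\le\alpha$. In both cases,
\[
(\hat Q^{ML})^s\le KX_{n:n}^s+KY_k^{-\beta}\prod_{i<k}(1+X_{n-i+1:n})^\alpha .
\]
The first term is integrable. The second is bounded by a finite sum of terms $K|X_i-X_j|^{-\beta}\prod_l(1+X_l)^\alpha$, each with distinct indices. These are integrable by independence, because a bounded density gives $E|X_1-X_2|^{-\beta}<\infty$.
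\end{proof}

\begin{corollary}\label{cor}
Let $F$ be continuous. If $p\le1/n$, every ML estimator of $q_p$ has infinite MSE when $k\ge7$, and infinite mean absolute error when $k\ge10$. If $c=c_n\to\infty$, then for each $s>0$ we have $E|\hat Q^{ML}|^s=\infty$ for all large $n$.
\end{corollary}

\begin{proof}
If $p\le1/n$, then $\theta\ge(1-1/k)\ln k-1$. This bound increases with $k$, exceeds $1/2$ at $k=7$ and exceeds $1$ at $k=10$. If $c_n\to\infty$, then $\theta\ge L/2-1\to\infty$.
\end{proof}

\begin{remark}
Lemma \ref{lem} is deterministic. So part (a) also holds for $k$ i.i.d. GP excesses over a fixed threshold, the setting of Hosking and Wallis (1987): ask for $k-1$ excesses near an interior point of the support and for one below $1/m$. It also holds for dependent data with a joint density bounded away from zero on a cube $[a,b]^n$, since their law dominates a multiple of an i.i.d. uniform law.
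\end{remark}

\begin{remark}
The GP law fitted by the ordinary unbiased PWM has mean $\bar Y$. By Markov's inequality, its quantile estimator lies between $X_{n-k:n}$ and $X_{n-k:n}+c\bar Y$. It therefore has a smaller MSE than ML whenever $EX^2<\infty$ and $\theta\ge1/2$, at every sample size.
\end{remark}

\begin{remark}\label{rare}
For large $k$, the samples in \eqref{bad} are extremely rare. Theorem \ref{ML} does not conflict with asymptotic normality, and a simulation of ordinary size need not reveal it. It says that the bias and the MSE which such a simulation, or a parametric bootstrap, sets out to estimate are not finite. Likelihood estimators with an upper bound or a penalty on $\gamma$ are not covered.
\end{remark}

\subsection{The Log Probability Weighted Moment Estimators}

\begin{theorem}\label{fin}
Let $\hat Q$ be $\hat Q^G$ or $\hat Q_1$, and put $K_L:=e^{1+L}(1+2L)$. For every sample without ties and every $a>0$,
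\begin{equation}\label{path}
0<\frac{\hat Q-X_{n-k:n}}a\le K_L\prod_{i=1}^k\max\big\{(Y_i/a)^{2+3L},\,(Y_i/a)^{-L}\big\}^{1/k}.
\end{equation}
If $X\ge0$ has a bounded density $f$ and $EX^\alpha<\infty$ for some $\alpha>0$, then $E\hat Q^s<\infty$ whenever
\[
0<s<\frac kL\qquad\text{and}\qquad s\le\frac{\alpha k}{2+3L}.
\]
More precisely, if also $sL/k\le\beta<1$ and $K_0:=E(1+X)^\alpha+\|f\|_\infty/(1-\beta)$, then for every $v$,
\begin{equation}\label{mom}
E\big[\hat Q^s;\,X_{n-k:n}\le v\big]\le(2K_L)^s\binom nkK_0^k\,F(v)^{n-k}.
\end{equation}
\end{theorem}

\begin{proof}
The function $g_\gamma$ is concave for $\gamma\le0$, and $g_\gamma(x)=e^{\gamma x}g_{-\gamma}(x)$. Hence $g_\gamma(L)/g_\gamma(x)\le e^{\gamma_+L}(1+L/x)$ for all $\gamma$. Since $w_{1,1}(t)=2(1-t)\le-2\ln t$, Jensen's inequality gives
\[
\ln g_\gamma(L)-\mu_{1,1}(\gamma)\le\gamma_+L+\ln(1+2L).
\]
Therefore $\hat Q_1-X_{n-k:n}\le(1+2L)\exp\{\hat m_{1,1}+L(\hat\gamma_1)_+\}$.

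Let $z_+$ and $z_-$ be the averages of the positive and of the negative parts of $\ln(Y_i/a)$. Then $\hat m_{1,1}\le\ln a+2z_+$. For $\gamma>0$ we have $h_\gamma\le1/\gamma$, so \eqref{def} yields $(\hat\gamma_1)_+\le3(\hat m_{2,1}-\hat m_{1,1})$. The weight $w_{2,1}-w_{1,1}=(1-t)(1-3t)$ has integral zero and takes values in $[-1/3,1]$. Thus $(\hat\gamma_1)_+\le3z_++z_-$. By definition, the second step changes $\hat Q_1-X_{n-k:n}$ by a factor of at most $e^{1+L}$. This proves \eqref{path}.

Take $a=1$ and put $\phi(x,u):=\max\{(1+x)^\alpha,(x-u)^{-\beta}\}$. Since $X_{n-k:n}\le\prod_{i\le k}X_{n-i+1:n}^{1/k}$, we obtain
\[
\hat Q^s\le(2K_L)^s\prod_{i=1}^k\phi(X_{n-i+1:n},X_{n-k:n}).
\]
For $u\ge0$ we have $\int_u^\infty\phi(x,u)\,dF(x)\le K_0$. The expectation of the product on $\{X_{n-k:n}\le v\}$ is thus at most $\binom nk(n-k)K_0^k\int_0^vF^{n-k-1}dF$, and \eqref{mom} follows.
\end{proof}

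The number of finite moments is now proportional to $k$. This order cannot be improved for heavy tails, except by estimators that fall far short of the quantile when the EVI is large.

\begin{theorem}\label{opt}
Let the threshold be fixed at zero, and let the $k$ excesses be i.i.d. GP with unit scale. Suppose that an estimator $\hat Q\ge0$ of the quantile $g_\gamma(L)$ satisfies
\begin{equation}\label{track}
P_{\gamma'}\big(\hat Q\ge c^{\gamma'/2}\big)\ge1/2\qquad\text{for all large }\gamma'.
\end{equation}
Then $E_\gamma\hat Q^s=\infty$ for all $\gamma>0$ and $s>4k/(\gamma L)$. There is an absolute constant $k_1$ such that $\hat Q^G$ and $\hat Q_1$ satisfy \eqref{track} for all $k\ge k_1$ and $L\ge1$.
\end{theorem}

\begin{proof}
For $\gamma'\ge\gamma$, the Kullback--Leibler divergence of the law of one excess under $\gamma'$ from its law under $\gamma$ is
\[
-(1+\gamma')+(1+1/\gamma)E_{\gamma'}\ln(1+\gamma Y)\le\gamma'/\gamma,
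\]
because $E_{\gamma'}\ln(1+\gamma'Y)=\gamma'$. Let $D$ be the event in \eqref{track}. The data processing inequality gives $-P_{\gamma'}(D)\ln P_\gamma(D)\le k\gamma'/\gamma+\ln2$. Hence $E_\gamma\hat Q^s\ge\frac14\exp\{\gamma'(sL/2-2k/\gamma)\}$, and we let $\gamma'\to\infty$.

For the last assertion, write $Y_i=g_{\gamma'}(E_{k-i+1:k})$ with standard exponential o.s., and let $e_j$ be $\hat m_{j,1}$ with $\ln Y_i$ replaced by $E_{k-i+1:k}$. As $\gamma'\to\infty$, we have $\hat m_{j,1}/\gamma'\to e_j$, $\mu_{1,1}(\gamma')/\gamma'\to3/2$ and $\mu_{2,1}(\gamma')/\gamma'\to11/6$. So, for both estimators,
\[
(\ln\hat Q)/\gamma'\to e_1+3(L-3/2)(e_2-e_1)\qquad\text{almost surely}.
\]
As $k\to\infty$, $(e_1,e_2)\to(3/2,11/6)$ in probability. For large $k$, and simultaneously for all $L\ge1$, the limit therefore exceeds $L/2$ with probability greater than $1/2$.
\end{proof}

\begin{remark}\label{pareto}
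For the strict Pareto model and $L\ge1$, the moments of the estimators in Caeiro and Prata Gomes (2014) can be found exactly. By R\'enyi's representation, the logarithm of the PLPWM quantile estimator is a constant plus $\gamma\sum_{j\le n}b_jE_j$, with i.i.d. standard exponential $E_j$, where
\[
b_j=\frac1k\Big\{2L-1-2(L-1)\frac{j-1}{k-1}\Big\}\quad(j\le k),\qquad b_j=\frac1j\quad(j>k).
\]
Its moment of order $s>0$ is thus finite if and only if $s<k/\{\gamma(2L-1)\}$. For the Weissman estimator, $b_j=L/k$ when $j\le k$, and the condition is $s<k/(\gamma L)$.
\end{remark}

\section{Asymptotic Results}

\subsection{Limiting Distribution and Convergence of Moments}

We use the second-order von Mises condition (de Haan and Ferreira, 2006, Section 2.3): for large $t$, $U$ is twice continuously differentiable with $U'>0$, and
\begin{equation}\label{vM}
A(t):=\frac{tU''(t)}{U'(t)}-\gamma+1
\end{equation}
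has constant sign, with $|A|$ regularly varying of index $\rho<0$. We also allow $A$ to vanish for large $t$, with any $\rho<0$. As $n\to\infty$, we assume that
\begin{equation}\label{levels}
k\to\infty,\quad \frac kn\to0,\quad \sqrt k\,A(n/k)\to\lambda\in\mathbb R,\quad L\to L_\infty\in(0,\infty],\quad L=o(\sqrt k).
\end{equation}
Put $a_n:=(n/k)U'(n/k)$ and $H_\rho(x):=\int_0^xe^{\gamma y}g_\rho(y)\,dy$, so that $H_0(x)=\partial g_\gamma(x)/\partial\gamma$.

\begin{theorem}\label{asy}
Let $X\ge0$ have a bounded density, and assume \eqref{vM} and \eqref{levels} with $\gamma>-1/2$. Let $(\Gamma,\Sigma)$ be normal, with mean and covariance matrix
\[
\frac{\lambda\,(1+\gamma,\ -\rho)}{(1-\rho)(1+\gamma-\rho)}\qquad\text{and}\qquad(1+\gamma)\begin{pmatrix}1+\gamma&-1\\-1&2\end{pmatrix},
\]
and let $B$ be an independent standard normal r.v. Then
\begin{equation}\label{joint}
\sqrt k\Big(\hat\gamma^G-\gamma,\ \ln\frac{\hat\sigma^G}{a_n},\ \frac{X_{n-k:n}-U(n/k)}{a_n}\Big)\overset d\to(\Gamma,\ \Sigma+\gamma B,\ B),
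\end{equation}
and
\begin{equation}\label{Rn}
R_n:=\frac{\sqrt k\,(\hat Q^G-q_p)}{a_nH_0(L)}\overset d\to R_\infty:=\Gamma+\lim_{n\to\infty}\frac{g_\gamma(L)(\Sigma+\gamma B)+B-\lambda H_\rho(L)}{H_0(L)} .
\end{equation}
Moreover, $E|R_n|^s\to E|R_\infty|^s$ for every $s>0$. For the pilot estimator the same conclusions hold for every real $\gamma$, with another normal vector $(\Gamma,\Sigma)$.
\end{theorem}

\begin{proof}
Throughout, $n$ is large and constants do not depend on $n$. We write $\|Z\|_{\psi_1}:=\inf\{b>0:Ee^{|Z|/b}\le2\}$.

\medskip\noindent\emph{Step 1: representation.}
Let $V(x):=U(e^x)$ and $x_n:=\ln(n/k)$. Then $V''(x)/V'(x)=\gamma+A(e^x)$, $a_n=V'(x_n)$ and $q_p=V(x_n+L)$. By R\'enyi's representation, we may write
\[
X_{n-k:n}=V(T),\qquad Y_i=V(T-\ln\zeta_{i:k})-V(T),
\]
where $T=\sum_{i=k+1}^nE_i/i$ with i.i.d. standard exponential $E_i$, and $\zeta_1,\dots,\zeta_k$ are i.i.d. uniform and independent of $T$. Let $G_k$ be the empirical d.f. of the $\zeta_i$. The moment generating function of $T$ shows that $B_n:=\sqrt k(T-x_n)\overset d\to B$ and $\|B_n\|_{\psi_1}\le K$.

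Since $\rho<0$, the uniform convergence theorem for regularly varying functions gives
\begin{equation}\label{unif}
\sup_{z\ge-1}\big|\sqrt kA(e^{x_n+z})-\lambda e^{\rho z}\big|\to0,\qquad\delta_n:=\sup_{z\ge-1}|A(e^{x_n+z})|=O(k^{-1/2}).
\end{equation}
Until Step 6 we work on $\{|T-x_n|\le1\}$, an event whose probability tends to one. With $x=-\ln t$, put
\[
\Lambda(t):=\ln\frac{V(T+x)-V(T)}{V'(T)}=\ln\int_0^x\exp\Big\{\gamma y+\int_0^yA(e^{T+z})\,dz\Big\}dy .
\]
The integral form gives
\begin{equation}\label{sand}
|\Lambda(t)-\ln g_\gamma(x)|\le\delta_nx,\qquad\frac1{h_{\gamma-\delta_n}(t)}\le-t\Lambda'(t)\le\frac1{h_{\gamma+\delta_n}(t)} .
\end{equation}
We have $\hat m_{j,r}=\ln V'(T)+\int\Lambda\,d(W_{j,r}\circ G_k)$. Integrating by parts,
\begin{equation}\label{dec}
\sqrt k\,\{\hat m_{j,r}-\ln V'(T)-\mu_{j,r}(\gamma)\}=N_{j,r}+D_{j,r},
\end{equation}
where
\begin{align*}
N_{j,r}&:=-\sqrt k\int_0^1\{W_{j,r}(G_k(t))-W_{j,r}(t)\}\Lambda'(t)\,dt,\\
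D_{j,r}&:=\sqrt k\int_0^1w_{j,r}(t)\{\Lambda(t)-\ln g_\gamma(-\ln t)\}\,dt .
\end{align*}
There are no boundary terms, since $\Lambda$ grows at most logarithmically at $0$ and $1$.

\medskip\noindent\emph{Step 2: a bound uniform in $r$.}
Let $r_0=1$, with any real $\gamma$, or let $r_0=\gamma>-1/2$. There are a compact neighbourhood $\mathcal R\subset(-1/2,\infty)$ of $r_0$ and exponents $0\le\nu<\eta<1$, with $\kappa:=\eta-\nu<1/2$, such that
\begin{equation}\label{env}
w_{j,r}(t)\le Kt^{-\eta}\quad(r\in\mathcal R),\qquad\frac1{h_{\gamma+\delta_n}(t)}\le\frac{Kt^\nu}{1-t}.
\end{equation}
Indeed, if $r_0\ge0$, take $\eta=1/4$ and $\nu=0$. If $r_0=\gamma<0$, take $\eta$ slightly above $-2\gamma$ and $\nu$ slightly below $-\gamma$.

By \eqref{sand} and \eqref{env}, $|D_{j,r}|\le K$. Also,
\[
|W_{j,r}(v)-W_{j,r}(t)|\le K|v^{1-\eta}-t^{1-\eta}|\le K|v-t|\max(v,t)^{-\eta}.
\]
Since $G_k(t)$ is either zero or at least $1/k$, the absolute value of the integrand of $N_{j,r}$, factor $\sqrt k$ included, is at most
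\begin{equation}\label{env2}
K\sqrt k\,|G_k(t)-t|\,\omega_k(t)+K\sqrt k\,t^{-\kappa}1_{\{t<1/k\}},\qquad\omega_k(t):=\frac{\max(t,1/k)^{-\kappa}}{t(1-t)} .
\end{equation}
The second term has integral $O(k^{\kappa-1/2})=o(1)$. Hence
\[
\sup_{r\in\mathcal R}|N_{j,r}+D_{j,r}|\le K(1+\Omega_k),\qquad\Omega_k:=\sqrt k\int_0^1|G_k(t)-t|\,\omega_k(t)\,dt .
\]

For independent centred random elements $Z_i$ of a separable Banach space, Theorem 6.21 of Ledoux and Talagrand (1991) states that, with a universal $K$,
\[
\Big\|\,\big\|\textstyle\sum_iZ_i\big\|\,\Big\|_{\psi_1}\le K\Big(E\big\|\textstyle\sum_iZ_i\big\|+\big\|\max_i\|Z_i\|\,\big\|_{\psi_1}\Big).
\]
Apply it in $L^1(\omega_k(t)dt)$ to $Z_i(t)=k^{-1/2}(1_{\{\zeta_i\le t\}}-t)$, for which $\|\sum_iZ_i\|=\Omega_k$. We have
\[
E\Omega_k\le\int_0^1t^{-\kappa-1/2}(1-t)^{-1/2}dt<\infty,\qquad\|Z_i\|\le-k^{\kappa-1/2}\ln\{\zeta_i(1-\zeta_i)\}.
\]
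So the maximum has $\psi_1$-norm $O(k^{\kappa-1/2}\ln k)$, and $\|\Omega_k\|_{\psi_1}\le K$. When both values of $r_0$ are used, we define $\Omega_k$ with the larger $\kappa$. Put $\Theta_n:=1+\Omega_k+|B_n|$, so that $\|\Theta_n\|_{\psi_1}\le K$.

\medskip\noindent\emph{Step 3: limits in \eqref{dec}.}
Let $r_n$ be any random sequence that tends to $r_0$ in probability. We claim that
\begin{equation}\label{lin}
N_{j,r_n}=\sqrt k\int_0^1\{G_k(t)-t\}\frac{w_{j,r_0}(t)}{t\,h_\gamma(t)}\,dt+o_p(1).
\end{equation}
On $[\epsilon,1-\epsilon]$, the difference of the two integrands is uniformly $o_p(1)$. This follows from $\sqrt k\sup_t|G_k(t)-t|=O_p(1)$, the joint continuity of $w_{j,r}(t)$, and \eqref{sand}. By \eqref{env} and \eqref{env2}, on $\{r_n\in\mathcal R\}$ the remaining part of each integral has expected absolute value at most
\[
K\int_{(0,\epsilon)\cup(1-\epsilon,1)}t^{-\kappa-1/2}(1-t)^{-1/2}dt+o(1).
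\]
Letting $\epsilon\to0$ proves \eqref{lin}. Its main term is a normalized sum of centred i.i.d. r.v.'s, whose variance is finite by Minkowski's inequality. So $(N_{1,r_n},N_{2,r_n})$ has a centred normal limit $(N_1,N_2)$, independent of $B$. By \eqref{unif}, \eqref{sand} and dominated convergence, $D_{j,r_n}\to\lambda d_j(\rho)$ in probability, where
\[
d_j(\rho):=\int_0^\infty w_{j,r_0}(e^{-x})\frac{H_\rho(x)}{g_\gamma(x)}\,e^{-x}dx .
\]

\medskip\noindent\emph{Step 4: the parameter estimators.}
Since $0\le\partial\ln g_\gamma(x)/\partial\gamma\le x$, the derivative $\mu'_{j,r}(\gamma)$ exists and is jointly continuous in $(r,\gamma)$, and $\mu_{j,r_0}'(\gamma)=d_j(0)$. The integral in \eqref{def} shows that $\mu_{2,r}'-\mu_{1,r}'>0$. Hence, for a small $\epsilon\in(0,1)$, on the event $\mathcal G_n:=\{\Theta_n\le\epsilon\sqrt k\}$ we have
\begin{equation}\label{lip}
\sup_{r\in\mathcal R}\sqrt k\,\Big\{|\hat\gamma_r-\gamma|+\Big|\ln\frac{\hat\sigma_r}{V'(T)}\Big|\Big\}\le K\Theta_n,
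\end{equation}
where $K$ does not grow when $\epsilon$ decreases. Moreover, $P(\mathcal G_n^c)\le2e^{-\epsilon\sqrt k/K}$. By \eqref{dec} and the mean value theorem, $\sqrt k\,(\hat\gamma_{r_n}-\gamma,\ \ln\{\hat\sigma_{r_n}/V'(T)\})$ converges in distribution to the solution $(\Gamma,\Sigma)$ of
\begin{equation}\label{sys}
\Sigma+d_j(0)\Gamma=N_j+\lambda d_j(\rho),\qquad j=1,2 .
\end{equation}
Taking $r_n=r_0=1$ settles the pilot.

Now let $r_0=\gamma$ and $r_n=\hat\gamma_1$. If $\epsilon$ is small, \eqref{lip} for the two values of $r_0$ shows that, on $\mathcal G_n$, $r_n\in\mathcal R$ and $(\hat\gamma^G,\hat\sigma^G)=(\hat\gamma_{r_n},\hat\sigma_{r_n})$. We have $g_\gamma(x)=e^{\gamma x}h_\gamma(e^{-x})$, and the Laplace transform of $H_\rho$ at $z$ is $1/\{z(z-\gamma)(z-\gamma-\rho)\}$. Evaluating it at $1+\gamma$ and $1+2\gamma$, and passing to the limit if $\gamma=0$, gives
\[
d_1(\rho)=\frac1{1-\rho},\qquad d_2(\rho)-d_1(\rho)=\frac1{2(1-\rho)(1+\gamma-\rho)},
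\]
also for $\rho=0$. By \eqref{lin}, $(N_1,N_2)$ has the covariance matrix of
\[
\Big((1+\gamma)E,\ \ \tfrac12(1+\gamma)(1+2\gamma)\int_0^Eg_{-\gamma}(x)\,dx\Big),
\]
with $E$ standard exponential. Thus $\mathrm{Var}\,N_1=(1+\gamma)^2$, $\mathrm{Var}(N_2-N_1)=1/4$ and $\mathrm{Cov}(N_1,N_2-N_1)=\gamma/2$. Solving \eqref{sys},
\[
\Gamma=2(1+\gamma)(N_2-N_1)+\frac{\lambda(1+\gamma)}{(1-\rho)(1+\gamma-\rho)},\qquad\Sigma=N_1+\frac\lambda{1-\rho}-\Gamma,
\]
which has the stated law. Finally, \eqref{joint} follows from
\begin{equation}\label{thr}
\sqrt k\ln\frac{V'(T)}{a_n}=\{\gamma+O(\delta_n)\}B_n,\qquad\sqrt k\,\frac{V(T)-V(x_n)}{a_n}=B_ne^{O(|B_n|/\sqrt k)} .
\end{equation}

\medskip\noindent\emph{Step 5: the quantile estimator on $\mathcal G_n$.}
For either estimator,
\begin{equation}\label{split}
\frac{\hat Q-q_p}{a_n}=\frac{V(T)-V(x_n)}{a_n}+\frac{\hat\sigma}{a_n}\,g_{\hat\gamma}(L)-\frac{V(x_n+L)-V(x_n)}{a_n}.
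\end{equation}
By \eqref{unif} and $L\delta_n\to0$, the last fraction equals
\[
g_\gamma(L)+k^{-1/2}\{\lambda H_\rho(L)+o(H_0(L))\}.
\]
The mean value theorem gives $g_{\hat\gamma}(L)-g_\gamma(L)=(\hat\gamma-\gamma)H_0(L)e^{\vartheta L|\hat\gamma-\gamma|}$ for some $|\vartheta|\le1$. The ratios of $1$, $g_\gamma(L)$ and $H_\rho(L)$ to $H_0(L)$ have finite limits under \eqref{levels}. Together with \eqref{joint}, this proves \eqref{Rn}. Together with \eqref{lip} and \eqref{thr}, it shows that
\[
|R_n|\le K\Theta_n\exp(KL\Theta_n/\sqrt k)\qquad\text{on }\mathcal G_n .
\]
Since $\|\Theta_n\|_{\psi_1}\le K$ and $L/\sqrt k\to0$, we get $\limsup_nE[|R_n|^s;\mathcal G_n]<\infty$ for every $s$.

\medskip\noindent\emph{Step 6: the complement of $\mathcal G_n$.}
Put $M:=|\gamma|+1$, and fix $x_0$ such that $V'>0$ and $|V''/V'|\le M$ on $[x_0,\infty)$.

On $\{T>x_0\}$ we have $|\Lambda(\zeta_i)|\le\chi_i:=|\ln(-\ln\zeta_i)|-M\ln\zeta_i$. The $\chi_i$ are i.i.d., and $Ee^{b\chi_1}<\infty$ for some $b>0$. By \eqref{path} with $a=V'(T)$,
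\[
0<\frac{\hat Q-V(T)}{V'(T)}\le K_L\,e^{(2+3L)\bar\chi},\qquad\bar\chi:=\frac1k\sum_{i=1}^k\chi_i .
\]
For fixed $s$ we have $s(2+3L)\le bk$ for large $n$. Jensen's inequality then gives
\[
Ee^{s(2+3L)\bar\chi}\le(Ee^{b\chi_1})^{s(2+3L)/b}=e^{O(1+L)} .
\]
On the same event, $V'(T)/a_n$ and $|V(T)-V(x_n)|/a_n$ are at most $e^{M|B_n|/\sqrt k}$, which has bounded moments. The last fraction in \eqref{split} is at most $e^{ML}$. Therefore
\[
E[|R_n|^{2s};\,T>x_0]\le k^se^{O(1+L)}=e^{o(\sqrt k)} .
\]
By the Cauchy--Schwarz inequality and the bound on $P(\mathcal G_n^c)$, it follows that $E[|R_n|^s;\,\mathcal G_n^c,\,T>x_0]\to0$.

On $\{T\le x_0\}$ we have $X_{n-k:n}\le v:=V(x_0)$, where $F(v)<1$. This event has probability at most $\binom nkF(v)^{n-k}$. Since $V(x)\le Ke^{Mx}$, inequality \eqref{mom} applies with $\alpha=1/(2M)$ and $\beta=1/2$. Each of $\binom nk$, $K_0^k$, $K_L$, $q_p$ and $\sqrt k/\{a_nH_0(L)\}$ is at most $e^{o(n)}$, while $F(v)^{n-k}$ decreases exponentially in $n$. So $E[|R_n|^s;\,T\le x_0]\to0$.

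We have shown that $\limsup_nE|R_n|^s<\infty$ for every $s$. With \eqref{Rn}, this gives the convergence of moments.
\end{proof}

\subsection{Comparison at Optimal Levels}

The limit in \eqref{joint}, bias included, is the one known for the ML estimator (Drees \emph{et al.}, 2004; de Haan and Ferreira, 2006, Sections 3.4 and 4.3). The two methods thus have the same AMSE and the same optimal level, and their asymptotic root efficiency, as used by Caeiro and Prata Gomes (2014), equals one. Their true risks differ.

\begin{corollary}
Under the conditions of Theorem \ref{asy}, with $\gamma>0$ and $c=c_n\to\infty$,
\[
E\Big(\frac{\hat Q^G}{q_p}-1\Big)^2\sim(\ln c_n)^2\Big\{\frac{(1+\gamma)^2}k+\frac{(1+\gamma)^2A^2(n/k)}{(1-\rho)^2(1+\gamma-\rho)^2}\Big\},
\]
whereas $E(\hat Q^{ML}/q_p-1)^2=\infty$ for all large $n$.
\end{corollary}

\begin{proof}
Here $g_\gamma(L)\to\infty$, $H_0(L)\sim Lg_\gamma(L)$ and $H_\rho\le g_\gamma/|\rho|$, so $R_\infty=\Gamma$. By l'H\^opital's rule $V(x_n)/a_n\to1/\gamma$, and Step 5 then gives $q_p\sim a_ng_\gamma(L)$. Apply Theorem \ref{asy} with $s=2$, and Corollary \ref{cor}.
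\end{proof}

\begin{remark}
If $A(t)$ is asymptotic to a non-zero multiple of $t^\rho$, the level that minimizes the expression in braces is of order $n^{-2\rho/(1-2\rho)}$, and $\sqrt kA(n/k)$ converges along it. So the corollary applies at that level, provided that $c_n\to\infty$ and $\ln c_n=o(\sqrt k)$.
\end{remark}

\section{A Case Study}

For the Secura Belgian Re claims, Caeiro and Prata Gomes (2014) work with $n=371$, $p=0.001$ and $k=76$, and report the EVI estimate $0.286$. These values give $c\approx204.9$, $L\approx5.322$ and $\theta\approx4.252$. We do not analyse the claims again. Instead, the table gives the supremum of the orders of the finite moments of each quantile estimator, for these $n$, $p$ and $k$, under a strict Pareto model with $\gamma=0.286$.

\begin{center}
\begin{tabular}{lcl}
\hline
Estimator&Supremum of the orders&Obtained from\\
\hline
Weissman&$49.9$&Remark \ref{pareto}\\
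PLPWM&$27.6$&Remark \ref{pareto}\\
GPLPWM&at least $14.2$&Theorem \ref{fin}\\
ML (on $\mathcal M$)&$0.235$&Theorem \ref{ML}\\
\hline
\end{tabular}
\end{center}

The upper bound in the last line does not depend on the Pareto assumption. With this design, even the fourth root of the ML estimate has infinite mean, for every continuous claim distribution.

\section{Some Overall Conclusions}

\begin{itemize}
\item With no upper bound on the shape, the GP ML estimator of a quantile with $p\le1/n$ has no finite mean, for every continuous d.f. and every $k\ge10$. No choice among the local maxima avoids this.

\item Log PWM of the excesses remove the defect without bounding the EVI. Under the conditions of Theorem \ref{asy}, the GPLPWM estimator has the limit law of ML, and its true MSE is asymptotic to the AMSE. For GP tails with a fixed $\gamma>0$ and $L\ge1$, its number of finite moments has the largest order, $k/L$, that is compatible with \eqref{track}.

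\item These are results about expected loss. In view of Remark \ref{rare}, they do not show that the new estimator is more accurate in a typical small sample. That comparison remains open.
\end{itemize}

\end{document}
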